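\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{fact}{Fact}[section]
\theoremstyle{definition}
\newtheorem{mydef}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\noth}{\mathbf{1}}
\newcommand{\halt}{\mathbf{0}}
\newcommand{\true}{\mathit{tt}}
\newcommand{\false}{\mathit{ff}}
\newcommand{\val}{\mathit{val}}
\newcommand{\Mer}{\mathit{Mer}}
\newcommand{\Brz}{\mathit{Brz}}
\newcommand{\Seq}{\mathit{Seq}}
\newcommand{\nex}{\,.\,}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\lr}{\leftrightarrow}
\newcommand{\Core}{\mathcal{K}}
\newcommand{\Orig}{\mathcal{Z}}
\newcommand{\Rep}{\mathcal{R}}

\title{A Short Proof of Relative Completeness for Synchronous Dynamic Logic,
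with a Repair of Its Calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Synchronous dynamic logic (SDL) was introduced by Zhang for reasoning about the
safety of synchronous programs. Its main theorem says that every valid formula
over well-defined programs is derivable from the truths of arithmetic. We give a
short proof, centred on one induction that eliminates modalities inside the
calculus. It needs no normal form, no separate expressibility theorem and no
separate argument for dual modalities. The calculus printed in 2021 turns out to
derive every formula, so it is trivially complete and is not sound. We therefore
carry out the proof for a repaired calculus, in which two axiom schemes replace
the temporal rules and the rewrite rules. This calculus is sound and relatively
complete for the same formulas and the same semantics, with some unspecified
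details fixed by convention. In the general case our translation of parallel
programs uses auxiliary variables and arithmetic coding. We show that the
trace-preserving translation assumed in the original does not always exist.
\end{abstract}

\section{Introduction}

A synchronous model describes a reactive system as a succession of instants, in
each of which all components act together~\cite{Benveniste03}. To verify such
models by theorem proving, Zhang~\cite{Zhang21} introduced \emph{synchronous
dynamic logic} (SDL). It adds instants, signals and parallel composition to the
programs of first-order dynamic logic~\cite{Harel79,Harel00}, and it has a
formula $[p]\Box\phi$ saying that $\phi$ holds throughout every execution of $p$.

The main result about SDL is relative completeness
\cite[Theorem~5.2]{Zhang21}: every valid formula is derivable once the valid
formulas of arithmetic are taken as axioms. There, as here, all programs are
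assumed to be well defined. The proof follows Harel's scheme. It shows that SDL
is expressible in arithmetic, quoting the corresponding theorem for dynamic
logic. It then proves completeness for implications of four shapes, ending in
$[p]\phi$, $\la p\ra\phi$, $[p]\Box\phi$ and $\la p\ra\Diamond\phi$. A further
induction over conjunctive normal forms assembles these pieces.

In this paper we prove instead that \emph{every formula is provably equivalent
to a formula of arithmetic}. For a sound calculus, completeness follows at once.
This statement is easier to prove by induction. It is preserved by negation, so
dual modalities and normal forms never arise. At a loop, the induction
hypothesis supplies both the arithmetical description of the loop body and the
premises of the loop rules. The argument is Appendix~\ref{app:complete}, and its
only outside ingredient is G\"odel's coding of sequences.

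Two defects of~\cite{Zhang21} affect what can be claimed. First, its calculus
derives every formula (Prop.~\ref{prop:incons}). This proves the completeness
theorem exactly as printed, but only in a degenerate way, and it refutes the
soundness theorem. Second, the rule for parallel programs presupposes that each
has a sequential program with the same traces, which is false
(Prop.~\ref{prop:noseq}). We therefore keep the logic, replace the two affected
groups of rules by one axiom scheme each, and prove the resulting calculus sound
and relatively complete. That proof uses neither the inconsistency nor any lemma
of~\cite{Zhang21}. All our statements about~\cite{Zhang21} refer to the arXiv
version of April 2021.

Sect.~\ref{sec:arith} and Sect.~\ref{sec:sdl} recall arithmetic and SDL.
Sect.~\ref{sec:system} gives the proof systems, and Sect.~\ref{sec:main} states
the theorems. Sect.~\ref{sec:related} discusses earlier work and
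Sect.~\ref{sec:concl} concludes. The proofs are in the two appendices.

\section{First-order Arithmetic}
\label{sec:arith}

Terms $e$ are built from variables and integers by $+,-,\cdot,/$, where $/$ is
integer division, made total in any fixed computable way. \emph{AFOL formulas}
are the first-order formulas built from $\true$ and comparisons of terms,
interpreted in $\mathbb Z$. The letters $F,C,I,R,W$ denote AFOL formulas, and
$\false$ is $\neg\true$. A relation is \emph{arithmetical} if an AFOL formula
defines it. We use two textbook facts. They are usually stated over $\mathbb N$,
and they transfer along a definable computable bijection
$\mathbb Z^k\to\mathbb N$.

\begin{fact}[G\"odel's $\beta$-function~\cite{Godel31}]
\label{fact:beta}
For each $k$ there is a function $(c,i)\mapsto (c)_i\in\mathbb Z^k$ with
arithmetical graph such that every nonempty finite sequence in $\mathbb Z^k$
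equals $(c)_0,\dots,(c)_n$ for some $c$ and $n$.
\end{fact}

\begin{fact}[Kleene, Post; see {\cite[Ch.~14]{Rogers67}}]
\label{fact:post}
A relation enumerated by an algorithm with finitely many arithmetical oracles is
arithmetical. A formula defining it can be computed from the algorithm and from
formulas defining the oracles.
\end{fact}

The second fact is used only to translate parallel programs.

\section{Synchronous Dynamic Logic}
\label{sec:sdl}

\subsection{Syntax of SDL}

\begin{mydef}[Synchronous Programs]
Programs $p$, macro events $\alpha$ and events $a$ are given by
\begin{align*}
p &::= \noth \mid \halt \mid \alpha \mid p;p \mid p\cup p \mid p^*
       \mid \cap(p,\dots,p),\\
\alpha &::= \epsilon \mid a\nex\alpha,\\
a &::= F? \mid x:=e \mid \varsigma!e \mid \hat\varsigma(x)? \mid \bar\varsigma?.
\end{align*}
The last three events emit the signal $\varsigma$, receive its value as $x$, and
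test its absence. A program is \emph{closed} if these occur only inside parallel
compositions $\cap(\dots)$. We call a closed program without $\cap$
\emph{sequential}.
\end{mydef}

\begin{mydef}[SDL Formulas]
With $p$ ranging over closed programs, formulas are given by
\[
\phi ::= F \mid \neg\phi \mid \phi\wedge\phi \mid \forall x.\phi
   \mid [p]\phi \mid [p]\Box\phi .
\]
We write $\la p\ra\phi$ for $\neg[p]\neg\phi$, and $\xi$ for either $\phi$ or
$\Box\phi$.
\end{mydef}

\subsection{Semantics of SDL}

A \emph{state} maps variables to integers, and a \emph{trace} is a nonempty
finite sequence of states. A closed macro event has the trace $ss'$ if running
its events from left to right in $s$ passes all tests and results in $s'$. A
word $\alpha_1\cdots\alpha_n$ of closed macro events, $n\ge0$, has the trace
$s_0\cdots s_n$ if each $\alpha_i$ has the trace $s_{i-1}s_i$.

A closed program $p$ determines a set $L(p)$ of such words, and $\val(p)$ is the
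set of their traces. Outside $\cap$, we read $p$ as a regular expression whose
letters are macro events, with $\noth$ the empty word and $\halt$ the empty
language.

The words of a parallel composition are obtained by a symbolic procedure
\cite[Sect.~3.2.2]{Zhang21}. Resolve every choice and unroll every loop finitely
often. Evaluate the result one instant at a time, inner compositions first. In
each instant, finished components are dropped and the leading macro events of
the others are passed to an algorithm $\Mer$. It merges their tests and
assignments into one closed macro event and erases their signal events. For each
successful $\hat\varsigma(x)?$, it combines the terms emitted on $\varsigma$ and
substitutes the result for the free occurrences of $x$ in the rest of the
receiving component. It may instead report a deadlock or a non-constructive
instant. The composition is \emph{well defined} if no unrolling meets a
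non-constructive instant, and its words are those produced by the unrollings
that do not deadlock. As in~\cite{Zhang21}, all programs are assumed to be well
defined.

We fix some details left open in~\cite{Zhang21}. The algorithm $\Mer$ also
applies to the last macro event of a component and when only one component
remains. The word ends when none remains. Terms are combined computably, without
new variables, and a single term is left unchanged. Any renaming of assigned
variables in a program is done beforehand, since it alters traces.

Our theorems use only two features of this procedure, both immediate from its
description.
\begin{itemize}
\item[(P1)] $L(p)$ can be enumerated by an algorithm, uniformly in $p$. Each test
in an enumerated word is produced by substituting known terms into one of the
finitely many tests of $p$.
\item[(P2)] The words of $L(p)$ read and write only variables that occur in $p$.
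\end{itemize}

\begin{mydef}[Valuation of Formulas]
The formula $[p]\phi$ holds in $s$ if $\phi$ holds in the last state of every
trace in $\val(p)$ that starts in $s$. The formula $[p]\Box\phi$ holds in $s$ if
$\phi$ holds in all states of every such trace. Connectives and quantifiers have
their usual meaning. A formula is \emph{valid} if it holds in all states.
\end{mydef}

By (P2), the truth of a formula depends only on the variables occurring in it.
Note that an execution that blocks leaves no trace at all.

\section{Proof System of SDL}
\label{sec:system}

Let $\Orig$ be the calculus of \cite[Tables~1--3]{Zhang21} with all valid AFOL
formulas as axioms. We write its two-way sequent rules as equivalences.

\subsection{Core Rules for Sequential Programs}

The \emph{core calculus} $\Core$ has all propositional tautologies, all valid
AFOL formulas, modus ponens, and the axioms and rules of Table~\ref{tab:core}.
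These are rules of $\Orig$, or ordinary first-order reasoning, written in
Hilbert style. In the assignment axiom, an assignment in $[\alpha]F$ binds its
variable in everything to its right, and substitution avoids capture. Thus
$([\alpha]F)[e/x]$ has the form $[\alpha']F'$ with $\alpha'$ as long as $\alpha$.

\begin{table}[ht]
\centering
\fbox{\begin{minipage}{0.95\textwidth}
\begin{gather*}
[\noth]\phi\lr\phi \qquad [\halt]\phi\lr\true \qquad [\epsilon]\phi\lr\phi\\
{[F?\nex\alpha]\phi}\lr(F\to[\alpha]\phi) \qquad
[x:=e\nex\alpha]F\lr([\alpha]F)[e/x]\\
{[p;q]\phi}\lr[p][q]\phi \qquad [p\cup q]\phi\lr[p]\phi\wedge[q]\phi\\[1ex]
(\mathit{gen})\ \ \frac{\phi\to\psi}{[p]\phi\to[p]\psi}\quad
\frac{\phi\to\psi}{\forall x.\phi\to\forall x.\psi}
\qquad\quad
(\mathit{ind})\ \ \frac{I\to[p]I}{I\to[p^*]I}\\[1ex]
(\mathit{con})\ \
\frac{v>0\wedge C(v)\to\la p\ra C(v-1)}
     {(\exists v\ge0.\,C(v))\to\la p^*\ra C(0)}
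\quad\text{($v$ not in $p$)}
\end{gather*}
\end{minipage}}
\caption{Core Rules ($p$ and $q$ sequential)}
\label{tab:core}
\end{table}

\subsection{Rules for Temporal Formulas}
\label{sec:temporal}

The calculus $\Orig$ decomposes temporal formulas by
\begin{equation}
\label{eq:printed}
\begin{gathered}
{[\halt]\Box\phi}\lr\true,\qquad [\noth]\Box\phi\lr\phi,\qquad
[\alpha]\Box\phi\lr\phi\wedge[\alpha]\phi,\\
{[p\cup q]\Box\phi}\lr[p]\Box\phi\wedge[q]\Box\phi,\qquad
[p;q]\Box\phi\lr[p]\Box\phi\wedge[p][q]\Box\phi,\\
{[p^*]\Box\phi}\lr[p^*][p]\Box\phi .
\end{gathered}
\end{equation}
Its rewrite rules $(\halt,*)$ and $(r1)$ also give $[\halt^*]\xi\lr[\noth]\xi$.

\begin{prop}
\label{prop:incons}
$\Orig$ derives every SDL formula.
\end{prop}

The rules for $\alpha$, $p;q$ and $p^*$ overlook that a state is constrained
only if the execution through it can be completed. To correct this, we carry
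along a formula $\chi$ about the final state, as Jeannin and
Platzer~\cite{Jeannin14} do for $\Diamond$. For a fixed $\phi$ and sequential
$p$, define $B_\phi(p,\chi)$ by
\begin{align*}
B_\phi(p,\chi) &= (\phi\vee[p]\chi)\wedge[p](\phi\vee\chi)
   \qquad\text{if $p$ is $\noth$, $\halt$ or a macro event},\\
B_\phi(p\cup q,\chi) &= B_\phi(p,\chi)\wedge B_\phi(q,\chi),\\
B_\phi(p;q,\chi) &= B_\phi(p,[q]\chi)\wedge[p]B_\phi(q,\chi),\\
B_\phi(p^*,\chi) &= (\phi\vee\chi)\wedge[p^*]B_\phi(p,[p^*]\chi).
\end{align*}
It says that every trace of $p$ on which $\phi$ fails somewhere ends in a state
satisfying $\chi$. In place of \eqref{eq:printed} we take the axiom
\[
(\Box)\qquad [p]\Box\phi\lr B_\phi(p,\false)\qquad\text{for sequential $p$.}
\]

\subsection{Rules for Parallel Programs}

In $\Orig$, a parallel composition is rewritten to the output of a procedure
$\Brz$ \cite[Algorithm~1]{Zhang21}, which is meant to be a sequential program
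with the same traces. But signal values can hold unbounded information that is
invisible in the state, so no procedure can always achieve this.

\begin{prop}
\label{prop:noseq}
There is a well-defined closed program $p$ such that $\val(q)\ne\val(p)$ for
every sequential $q$.
\end{prop}

Formulas observe less than whole traces, so a weaker requirement is enough.

\begin{mydef}[Sequential Forms]
Let $\bar x$ be a nonempty finite list of variables containing those of the
closed program $p$. A sequential program $q$ is a \emph{sequential form of $p$ on
$\bar x$} if, from each initial state, the traces of $p$ and the traces of $q$
end in the same set of values of $\bar x$ and pass through the same set of
values of $\bar x$.
\end{mydef}

\begin{prop}
\label{prop:seq}
For every well-defined closed $p$ and every such $\bar x$, one can compute a
sequential form of $p$ on $\bar x$.
\end{prop}

Fix any function $\Seq$ that returns sequential forms. Wherever $\Brz$ produces
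a program with the right traces, $\Seq$ may return that program. In place of the
rewrite rules we take the axiom
\[
(\mathit{seq})\qquad [p]\xi\lr[\Seq(p,\bar x)]\xi ,
\]
where $p$ contains $\cap$ and $\bar x$ contains the variables of $p$ and $\xi$.

\begin{mydef}[Repaired Calculus]
$\Rep$ is $\Core$ together with $(\Box)$ and $(\mathit{seq})$.
\end{mydef}

\section{Soundness and Relative Completeness of SDL Calculus}
\label{sec:main}

\subsection{Soundness}

By Prop.~\ref{prop:incons}, $\Orig$ is not sound. The repair restores soundness.

\begin{theorem}[Soundness]
\label{thm:sound}
Every formula derivable in $\Rep$, and in particular in $\Core$, is valid.
\end{theorem}

This theorem and the three propositions above are proved in
Appendix~\ref{app:sound}. Props.~\ref{prop:incons} and~\ref{prop:noseq} explain
why a repair is needed. The results about $\Rep$ do not depend on them.

\subsection{Relative Completeness}

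\begin{theorem}[Relative Completeness]
\label{thm:complete}
Every valid SDL formula whose programs are well defined is derivable in $\Rep$.
It is also derivable in $\Orig$.
\end{theorem}

The second sentence is \cite[Theorem~5.2]{Zhang21}. The substance lies in the
first, which we deduce from a criterion that does not depend on how the calculus
is repaired. An \emph{extension} of $\Core$ is a calculus having all axioms and
rules of $\Core$. A formula $\phi$ is \emph{reducible} in a calculus if the
calculus derives $\phi\lr F$ for some AFOL formula $F$.

\begin{theorem}[Reduction]
\label{thm:reduce}
Suppose that an extension of $\Core$ satisfies the following conditions.
\begin{itemize}
\item[(i)] Each formula $[p]\xi$ is provably equivalent to $[q]\xi$ for some
sequential $q$.
\item[(ii)] For sequential $q$, each formula $[q]\Box\phi$ is provably equivalent
to a formula built from $\phi$ and $\true$ by Boolean connectives and modalities
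$[r]$ with $r$ sequential.
\end{itemize}
Then every SDL formula is reducible in it. If the extension is sound, it derives
every valid formula.
\end{theorem}

In $\Rep$ the two conditions are axioms. They are also what the original rules
are designed to give: a total $\Brz$ would give (i), and
applying~\eqref{eq:printed} from left to right gives (ii). So the shortness of
the proof does not come from the repair.

Theorem~\ref{thm:reduce} takes the place of \cite[Theorem~5.3]{Zhang21} and of
the proofs of its four conditions. The first of those conditions, expressibility
of SDL in AFOL, is now a consequence of Theorems~\ref{thm:sound}
and~\ref{thm:reduce}. The proofs are in Appendix~\ref{app:complete}.

\section{Related Work}
\label{sec:related}

\subsection{Proofs of Relative Completeness}

Relative completeness is due to Cook~\cite{Cook78}, and its form for dynamic
logic to Harel~\cite{Harel79}; see also~\cite{Harel00}. The loop invariant and
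the variant in Lemma~\ref{lem:box} are the classical ones from this work.
Harel's scheme, with a separate expressibility lemma, is followed
in~\cite{Zhang21} and more recently for first-order process
logic~\cite{Zhang26}. Platzer's proof for differential game
logic~\cite{Platzer15} treats all formulas in one induction along a well-founded
order, and takes expressiveness of the base logic as a hypothesis to be
established separately.

Deducing completeness from provable equivalences is a known idea. The closest
work we know is that of Abou El Wafa and Platzer, who prove completeness relative
to provably expressive fragments~\cite{Wafa22} and transfer completeness along
provably correct translations~\cite{Wafa25}. Our contribution is to arrange the
proof for SDL so that one structural induction establishes expressibility and
provability together. For ordinary dynamic logic the statement of
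Lemma~\ref{lem:box} follows from Harel's theorem, and we do not claim it as new.

\subsection{Temporal Dynamic Logics}

Beckert and Schlager~\cite{Beckert01} gave a relatively complete calculus for a
``throughout'' modality on deterministic programs. The rules for $p;q$ and $p^*$
in~\eqref{eq:printed} come from Platzer~\cite{Platzer07}, whose semantics keeps
the traces of aborted executions. That the rule for $p;q$ fails when such traces
are discarded is already reported in \cite[Sect.~3.1.2]{Zhang26}, with credit to
earlier work. We have not seen Props.~\ref{prop:incons} and~\ref{prop:noseq}
stated elsewhere. The extra argument $\chi$ of $B_\phi$ adapts the normalized
trace formulas of~\cite{Jeannin14}.

\section{Conclusion and Future Work}
\label{sec:concl}

Relative completeness of SDL rests on one fact: the core rules eliminate the
modality of any sequential program. With corrected rules for temporal formulas
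and parallel programs, this gives a sound and relatively complete calculus for
all well-defined programs. Our general translation of parallel programs codes
their executions into a test, and is not meant for practical verification. It
would be useful to find compositional rules for programs whose signals carry
values from one instant to the next.

\appendix

\section{Proofs of the Propositions and of Soundness}
\label{app:sound}

\begin{proof}[Proof of Prop.~\ref{prop:incons}]
Each step of the chain
\[
\true\ \lr\ [\halt]\Box\phi\ \lr\ [\noth][\halt]\Box\phi\ \lr\
[\halt^*][\halt]\Box\phi\ \lr\ [\halt^*]\Box\phi\ \lr\ [\noth]\Box\phi\ \lr\ \phi
\]
is a two-way rule of $\Orig$, applied to the whole formula. In the notation
of~\cite{Zhang21} the rules are $(\halt)$, $(\noth)$, $(r1)$, $(*,\Box\phi)$,
$(r1)$ and $(\noth)$, where $(r1)$ uses the rewriting of $\halt^*$ to $\noth$.
Since $\true$ is an axiom, $\phi$ is derivable. Without arithmetic axioms the
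chain still derives $\true\to\false$, which refutes
\cite[Theorem~5.1]{Zhang21}.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:noseq}]
Take signals $\sigma,\tau$ and let $p=\cap(p_1,p_2)$, where
\begin{align*}
p_1&=\bigl((\hat\sigma(x)?\nex\epsilon);(\tau!(x+1)\nex\epsilon)\bigr)^*;
     \bigl(\hat\sigma(x)?\nex(\exists u.\,x=u\cdot u)?\nex\epsilon\bigr),\\
p_2&=(\sigma!0\nex\epsilon);
     \bigl((\hat\tau(y)?\nex\epsilon);(\sigma!y\nex\epsilon)\bigr)^* .
\end{align*}
If the two loops are unrolled different numbers of times, the longer component
eventually waits for a signal that is not emitted, which is a deadlock. If both
are unrolled $k$ times, each instant has one emission and one matching
reception. The resulting word consists of $2k$ letters $\epsilon$ and a last
letter testing that $k$ is a square. So $p$ is well defined, and its traces are
the constant traces with $2j^2+1$ steps, $j\ge0$.

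Let $q$ be sequential and fix a state $s$. The words of $L(q)$ all of whose
letters have the trace $ss$ form a regular language, so their lengths form an
ultimately periodic set. These lengths are exactly the numbers of steps of the
constant traces of $q$ at $s$. The set $\{2j^2+1 : j\ge0\}$ is not ultimately
periodic.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:seq}]
Consider the triples $(\bar a,\bar b,\bar c)$ such that some trace of $p$ starts
with $\bar x=\bar a$, passes through $\bar x=\bar b$ and ends with
$\bar x=\bar c$. By (P1) and (P2) we can enumerate them by running every word of
$L(p)$ from every $\bar a$, with the tests of $p$ as oracles. By
Fact~\ref{fact:post} we can compute an AFOL formula $W(\bar x,\bar y,\bar z)$
defining them, where $\bar y$ and $\bar z$ are fresh. Put
\[
q\;=\;g\,;\,\bigl(W?\nex\bar x:=\bar y\nex\epsilon\bigr)\,;\,
          \bigl(\bar x:=\bar z\nex\epsilon\bigr).
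\]
Here assignments of lists are componentwise, and $g$ is the sequential
composition of the loops
$((u:=u+1\nex\epsilon)\cup(u:=u-1\nex\epsilon))^*$ for all $u$ in
$\bar y,\bar z$. The program $g$ gives $\bar y,\bar z$ arbitrary values and
leaves $\bar x$ unchanged. Hence, from a state with $\bar x=\bar a$, the
sequences of values of $\bar x$ along traces of $q$ have the form
$\bar a,\dots,\bar a,\bar b,\bar c$, and the pairs $\bar b,\bar c$ that occur
are exactly those with $W(\bar a,\bar b,\bar c)$. A trace of $p$ witnessing
$W(\bar a,\bar b,\bar c)$ passes through all three values. So $q$ is a
sequential form of $p$ on $\bar x$.
\end{proof}

\begin{remark}
If no signal of $p$ carries a value, the coding can be avoided. Nothing is
substituted, so $\Mer$ acts letter by letter. Suppose inductively that each
component of a composition, with its inner compositions evaluated, is given by a
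finite automaton over macro events. Run these automata in lockstep, letting each
drop out at an accepting state, and accept when all have dropped out. Label each
joint step by the macro event that $\Mer$ returns, omitting the step if there is
none. This shows that $L(p)$ is regular, so by Kleene's theorem $L(p)=L(q)$ for
a sequential $q$. This is the translation intended in~\cite{Zhang21}.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:sound}]
\emph{Core rules.} The assignment axiom is the usual substitution lemma, since
the assignments in $[\alpha]F$ act as local definitions. The other axioms of
Table~\ref{tab:core} restate the semantics, and $(\mathit{gen})$ is
monotonicity. Rule $(\mathit{ind})$ preserves validity by induction on the
number of iterations. Rule $(\mathit{con})$ does so by induction on the value of
$v$, which $p$ neither reads nor writes.

\emph{Axiom $(\mathit{seq})$.} Let $\xi$ be $\phi$ or $\Box\phi$. The truth of
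$\phi$ depends only on $\bar x$. So the truth of either side depends only on the
values of $\bar x$ in which the traces end, or through which they pass. These
agree for $p$ and $\Seq(p,\bar x)$.

\emph{Axiom $(\Box)$.} Call a trace \emph{bad} if $\phi$ fails in one of its
states. We show by induction on $p$, for all $\chi$, that $B_\phi(p,\chi)$ holds
in $s$ if and only if every bad trace of $p$ from $s$ ends in a state satisfying
$\chi$. Taking $\chi=\false$ then gives the axiom.

A trace of $\noth$, $\halt$ or $\alpha$ has no states besides its first and its
last, and the two conjuncts treat a failure of $\phi$ in each of these. The case
of $\cup$ is immediate. A trace of $p;q$ is bad if and only if its $p$-part or
its $q$-part is bad. The conjunct $B_\phi(p,[q]\chi)$ says that all traces of the
first kind end in $\chi$, and $[p]B_\phi(q,\chi)$ says so for the second kind.
For $p^*$, the conjunct $\phi\vee\chi$ treats the trace with no iterations. The
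other bad traces are exactly those made of a trace of $p^*$, a bad trace of $p$
and a trace of $p^*$. The conjunct $[p^*]B_\phi(p,[p^*]\chi)$ says that these end
in $\chi$.
\end{proof}

\section{Proof of Relative Completeness}
\label{app:complete}

Two observations hold in every extension of $\Core$.
\begin{itemize}
\item[(R1)] The reducible formulas include the AFOL formulas. By propositional
reasoning and $(\mathit{gen})$, they are closed under $\neg$, $\wedge$,
$\forall x$ and provable equivalence.
\item[(R2)] If the calculus is sound, every valid reducible formula $\phi$ is
derivable. Indeed, if $\phi\lr F$ is derivable, then $F$ is valid and hence an
axiom.
\end{itemize}

\begin{lemma}
\label{lem:box}
Let $p$ be sequential. If $\phi$ is reducible in $\Core$, then so is $[p]\phi$.
\end{lemma}

\begin{proof}
We use induction on $p$, for all $\phi$ at once. By $(\mathit{gen})$ we may assume
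that $\phi$ is an AFOL formula $F$. For $\noth$ and $\halt$ the claim is an
axiom. For a macro event, the axioms remove its events one at a time, so the
claim follows from (R1) by induction on its length. The formulas $[q;r]F$ and
$[q\cup r]F$ are provably equivalent to $[q][r]F$ and $[q]F\wedge[r]F$, which are
reducible by the induction hypothesis.

Let $p=q^*$. Let $\bar x$ list the variables of $q$ and $F$, and let $\bar y$ and
$v$ be fresh. By the induction hypothesis and (R1), $\la q\ra(\bar x=\bar y)$ is
reducible. Since $\Core$ is sound, some AFOL formula $R(\bar x,\bar y)$ therefore
says that $q$ can lead from the values $\bar x$ to the values $\bar y$. (Any
other free variables of $R$ are irrelevant and can be replaced by $0$.) Using
Fact~\ref{fact:beta}, define the AFOL formulas
\begin{align*}
C(v)\ &=\ \exists c.\,\Bigl((c)_0=\bar x\ \wedge\
   \forall i.\bigl(0\le i<v\to R((c)_i,(c)_{i+1})\bigr)\ \wedge\
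   \neg F((c)_v)\Bigr),\\
I\ &=\ \neg\exists v\ge0.\,C(v).
\end{align*}
For $v\ge0$, the formula $C(v)$ says that exactly $v$ iterations of $q$ can lead
to a state where $F$ fails. The formula $I$ says that no number of iterations
can. Hence these four formulas are valid:
\begin{align*}
&I\to[q]I, && I\to F,\\
&v>0\wedge C(v)\to\la q\ra C(v-1), && F\to\neg C(0).
\end{align*}
They are reducible, again by the induction hypothesis and (R1). So they are
derivable by (R2).

From the first row, $(\mathit{ind})$ gives $I\to[q^*]I$ and $(\mathit{gen})$
gives $[q^*]I\to[q^*]F$. From the second row, $(\mathit{con})$ gives
$[q^*]\neg C(0)\to I$ after contraposition, and $(\mathit{gen})$ gives
$[q^*]F\to[q^*]\neg C(0)$. Together these derive $[q^*]F\lr I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduce}]
The reducible formulas of the extension are closed under $[q]$ for sequential
$q$: from $\phi\lr F$ we get $[q]\phi\lr[q]F$ by $(\mathit{gen})$, and $[q]F$ is
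reducible by Lemma~\ref{lem:box}. By (ii) and (R1), they are then closed under
$[q]\Box$. By (i), they are closed under $[p]$ and $[p]\Box$ for every $p$.
Together with (R1), this covers every way of forming an SDL formula. The last
claim is (R2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
The calculus $\Rep$ satisfies (i) by $(\mathit{seq})$ and (ii) by $(\Box)$, and it
is sound by Theorem~\ref{thm:sound}. So Theorem~\ref{thm:reduce} applies. The
claim for $\Orig$ follows from Prop.~\ref{prop:incons}.
\end{proof}

\end{document}
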